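# How often can a structured block pass for pure noise? The exact order of the bias of Kendall's homogeneity detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's τ coefficient between neighboring pixels is used to select the homogeneous blocks of an image when the noise distribution is unknown. We ask whether an inhomogeneous block can be selected more often than a homogeneous one, and by how much. We consider $n$ disjoint pairs of independent pixels with arbitrary continuous distributions, and a fixed two-sided threshold $\alpha$ on the z-score. If the two pixels of a pair have the same distribution for all but $q$ pairs, we prove that, for large $n$, the largest excess probability of selection has exact order $n^{-r}+q/n$. Here $r\ge2$ is the first integer for which the Hermite polynomial of degree $2r-1$ is negative at $\alpha$. The detector is thus biased at every level, but for $q=0$ its bias has order $n^{-2}$ at a false alarm rate of 10%, $n^{-3}$ at 5% and $n^{-4}$ at 0.1%. These orders are attained by an off-center step under a suitable additive noise.

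**Key words.** Non-parametric detection, Kendall's τ, unbiased tests, signal-dependent noise, Hermite polynomials

**AMS subject classifications.** 62G10, 62E20, 62H35

## 1. Introduction.

Sutour, Deledalle and Aujol [19] estimate the noise level function of an image from its homogeneous blocks. They find these blocks by grouping the pixels into pairs of neighbors, and keeping a block when Kendall's τ coefficient [13] of the pairs is small. On homogeneous blocks, the probability of being kept does not depend on the noise distribution. On inhomogeneous blocks, the analysis of [19] covers a centered step in Gaussian noise. Yet the detector is meant for unknown, signal-dependent noise. The least one can ask in that setting is that it should not *prefer* a structured block to a homogeneous one. In statistical terms, the test should be unbiased.

Two-sided rank tests can fail this requirement. Sugiura [18] and Amrhein [2] gave examples for the two Wilcoxon tests, and Jurečková and Kalina [12] built rank tests that are unbiased against classes of location and scale alternatives. These works decide whether a bias exists. We know of no earlier determination of its worst-case order for Kendall's test. Edgeworth expansions are available for τ under the null hypothesis [1] and for U-statistics of identically distributed observations under smoothness conditions [3]. They do not cover $n$ arbitrary and different distributions, a case in which the convergence of τ has been studied recently in [17].

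A second line of work concerns positivity. For two conditionally independent copies of a variable, the population τ is an average of squares [8]. In our setting this says that the mean of τ is non-negative when paired pixels share their distribution. The mean can however vanish on very inhomogeneous blocks, and then it says nothing about the probability of selection. Kendall's τ is also a positive semidefinite kernel on rankings [11], whose spectrum and powers are studied in [15]. The indicator of rejection does not inherit this property.

The main result of this paper is the exact order of the worst-case bias, for independent pixels with continuous distributions and a fixed threshold. If at most $q$ of the $n$ pairs have two different distributions, this order is $n^{-r}+q/n$. The exponent $r$ increases by one each time the threshold reaches the largest zero of an odd Hermite polynomial. Section 2 sets up the problem. Section 3 studies the z-score of an arbitrary block, and shows in particular that a sum of squares appearing in its variance controls all its cumulants. Section 4 derives the order of the bias, and a first-order result for several scan directions. Section 5 lists the exponents for usual levels, and Section 6 discusses the limits of the results.

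## 2. Context and notations.

A *block* is a family of independent random variables $X_1,\dots,X_n,Y_1,\dots,Y_n$. The neighbors $X_i$ and $Y_i$ have continuous cumulative distribution functions (cdf) $F_i$ and $G_i$. No moment or density is assumed. Discrete noise is covered if ties are broken at random, since each atom can then be spread over an interval.

The pair $i$ is *cut* if $F_i\neq G_i$. We denote by $q$ the number of cut pairs, and call the block *uncut* if $q=0$. The block is *homogeneous* if the $2n$ distributions are equal, and we then write $\mathbb P_0$ and $\mathbb E_0$.

**Example 2.1 (Step signal).** *The alternative studied in [19, Definition 3.9] is an uncut block with two Gaussian distributions.*

**Example 2.2 (Piecewise constant image).** *Assume that the distribution of a pixel depends only on its clean intensity. Then only pairs that straddle an edge can be cut. A square block crossed by a bounded number of straight edges has $q=O(\sqrt n)$.*

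For $e=\{i,j\}$ with $i<j$, let $s_e(x)=\operatorname{sign}(x_i-x_j)$ and $T_e=s_e(X)s_e(Y)$. The z-score of [19] is

$$z=\frac{S}{\sigma},\qquad S=\sum_eT_e,\qquad \sigma^2=\frac{n(n-1)(2n+5)}{18}.\tag{2.1}$$

We fix $\alpha>0$, and the block is selected when $|z|\le\alpha$. With $\Phi$ and $\varphi$ the standard normal cdf and density, the asymptotic false alarm rate is $P_{\rm FA}=2-2\Phi(\alpha)$.

**Definition 2.3.** *The **excess** of a block is*

$$\mathcal E=\mathbb P(|z|\le\alpha)-\mathbb P_0(|z|\le\alpha).$$

*The **bias** $\beta_n(\alpha,q)$ is the supremum of $\mathcal E$ over all blocks with at most $q$ cut pairs.*

The comparison is with the exact probability under $\mathbb P_0$, so the error of the normal approximation is not part of the bias.

The Hermite polynomials are defined by $e^{\lambda x-\lambda^2/2}=\sum_jH_j(x)\lambda^j/j!$. Let $\alpha_k$ be the largest zero of $H_{2k-1}$, so that $0=\alpha_1<\alpha_2<\cdots$ and $\alpha_k\to\infty$. We define $r=r(\alpha)\ge2$ by

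$$\alpha_{r-1}\le\alpha<\alpha_r.\tag{2.2}$$

This is the first integer with $H_{2r-1}(\alpha)<0$. Indeed, $H_{2j-1}(\alpha)>0$ whenever $\alpha>\alpha_j$. Moreover $H_{2r-1}''$ is a positive multiple of $H_{2r-3}$, so $H_{2r-1}$ is strictly convex on $[\alpha_{r-1},\alpha_r]$. It vanishes at $\alpha_r$, and by the three-term recurrence it equals $-(2r-3)\alpha_{r-1}H_{2r-4}(\alpha_{r-1})$ at $\alpha_{r-1}$. This value is negative if $r\ge3$. If $r=2$ it is zero, but then $\alpha>\alpha_1$.

In all statements $n$ is large enough. The positive constants $c,C$, the lower bound on $n$, and the symbols $O$ and $o$ may depend on $\alpha$ and on fixed orders $j,k$. They never depend on the block or on $q$.

## 3. Distribution of the z-score in arbitrary blocks.

We write $\mu=\mathbb E z$, $v=\operatorname{Var}z$ and $\chi(\xi)=\mathbb Ee^{\mathrm i\xi z}$. We denote by $\kappa_j$ the $j$-th cumulant of $z$, and by $\delta_j$ the difference between $\kappa_j$ and its value under $\mathbb P_0$.

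We use the following result of Féray, Méliot and Nikeghbali [7, Chapter 9]. If $N$ variables bounded by 1 have a dependency graph with degrees less than $D$, the $j$-th cumulant of their sum is at most $2^{j-1}j^{j-2}ND^{j-1}$ in absolute value. The variables $T_e$ satisfy this with $N=\binom n2$ and $D=2n$. Hence, for an absolute constant $C$,

$$|\kappa_j|\le j!\,C^jn^{1-j/2}\qquad\text{for all } j\ge1.\tag{3.1}$$

For $|\xi|\le c\sqrt n$ the cumulant series therefore converges, and $\chi(\xi)=\exp(\mathrm i\mu\xi-v\xi^2/2+O(|\xi|^3/\sqrt n))$. Esseen's smoothing inequality then gives

$$\sup_x\Big|\mathbb P(z\le x)-\Phi\Big(\frac{x-\mu}{\sqrt v}\Big)\Big|\le\frac C{\sqrt n}\qquad\text{if } v\ge\tfrac12.\tag{3.2}$$

### 3.1. Moments of uncut blocks.

Among uncut blocks, homogeneous ones minimize every moment.

**Proposition 3.1.** *For an uncut block and $j\ge1$,*

$$\mathbb ES^j-\mathbb E_0S^j=\sum_{e_1,\dots,e_j}\Big(\mathbb E\prod_{l=1}^js_{e_l}(X)-\mathbb E_0\prod_{l=1}^js_{e_l}(X)\Big)^2.\tag{3.3}$$

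The probability of selection involves Hermite polynomials, whose coefficients alternate in sign. We therefore need a stronger inequality.

**Proposition 3.2.** *Fix $k\ge1$. Let $Q_n$ be even polynomials of degree at most $2k$ that converge coefficientwise to $\sum_{j=0}^kp_jH_{2j}$, with $p_1,\dots,p_k>0$. There is $n_0$ such that, for $n\ge n_0$, every uncut block satisfies $\mathbb EQ_n(z)\ge\mathbb E_0Q_n(z)$.*

Both propositions are proved in appendix A. The second inequality has no error term, which is what allows us to reach arbitrarily large exponents $r$.

### 3.2. Variance and cumulants.

For any indices $i,j,k$, let

$$c_{ijk}=\int(2F_j-1)(2F_k-1)\,\mathrm dF_i,\qquad R=\frac1{\sigma^2}\sum_{i,j,k\text{ distinct}}\Big(c_{ijk}-\frac13\Big)^2.\tag{3.4}$$

Among three independent variables with cdfs $F_i,F_j,F_k$, the first is the median with probability $(1-c_{ijk})/2$. Thus $R\le C$ and

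$$c_{ijk}+c_{jki}+c_{kij}=1.\tag{3.5}$$

**Proposition 3.3.** *An uncut block has $\mu\ge0$ and*

$$v=1+R-\omega,\qquad 0\le\omega\le\min(\mu^2,C\mu/\sqrt n).\tag{3.6}$$

*An arbitrary block satisfies*

$$|v-1-R|\le C\big(|\mu|/\sqrt n+q/n\big).\tag{3.7}$$

The proof is in appendix B. The next proposition is the central estimate. It shows that $R$, which only involves triples of pixels, controls both the inhomogeneity of the $F_i$ and the cumulants of all orders.

**Proposition 3.4.** *Let $\bar F=\frac1n\sum_iF_i$. For every block and every fixed $j\ge1$,*

$$\frac1n\sum_i\|F_i-\bar F\|_\infty^5\le C\Big(\sqrt R+\frac1n\Big),\tag{3.8}$$

$$|\delta_j|\le Cn^{1-j/2}\Big(\sqrt R+\frac{q+1}n\Big).\tag{3.9}$$

The proof is in appendix C. For a general bivariate distribution, rank patterns of three points do not force independence, and four points are needed [14]. Triples suffice here because $\frac1n\sum_iF_i\otimes F_i$ is a mixture of squares.

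### 3.3. Characteristic function.

We call a block *nearly homogeneous* if $\mu^2+R\le n^{-1/4}$ and $q\le n^{3/4}$. Such a block may still contain singular distributions, so the decay of $\chi$ requires an argument.

**Proposition 3.5.** *For a nearly homogeneous block, $|\chi(\xi)|\le\exp(-c\log^2n)$ whenever $\log^4n\le|\xi|\le\pi\sigma/2$.*

The proof is in appendix D.

## 4. Bias of the detector.

### 4.1. First-order behavior.

**Theorem 4.1.** *Every block satisfies*

$$\mathcal E\le C\Big(\frac1{\sqrt n}+\frac qn\Big)-c\min(1,\mu^2+R).\tag{4.1}$$

*The same holds with $\min(1,\mu^2+R)$ replaced by $\big(\frac1n\sum_i\|F_i-\bar F\|_\infty\big)^{10}$.*

The proof is in appendix E. When $q=o(n)$, a block whose distributions stay away from their average is thus eventually selected strictly less often than pure noise. This holds even if the mean of τ is zero.

### 4.2. Expansion of the excess.

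Define polynomials $A_{j,n}$ and numbers $a_j$ by

$$\frac{e^{\lambda x}}{\mathbb E_0e^{\lambda z}}=\sum_{j\ge0}A_{j,n}(x)\lambda^j,\qquad a_j=\mathbb EA_{j,n}(z).\tag{4.2}$$

The polynomial $A_{j,n}$ has leading term $x^j/j!$. It has the parity of $j$, because $z$ is symmetric under $\mathbb P_0$, and it tends to $H_j/j!$ by (3.1). Also $\mathbb E_0A_{j,n}(z)=0$ for $j\ge1$, and $2a_2=\mathbb Ez^2-1$.

**Proposition 4.2.** *Fix $k\ge1$. For a nearly homogeneous block, let*

$$y=|\mu|+\sqrt R+(R/n)^{1/6}+\sqrt{(q+1)/n}.$$

*Then $a_j=O(y^j)$ for every fixed $j$, and*

$$\mathcal E=\sum_{j=1}^k\gamma_{2j,n}\,a_{2j}+O(y^{2k+2}),\qquad \gamma_{2j,n}=-2\varphi(\alpha)H_{2j-1}(\alpha)+O(1/n),\tag{4.3}$$

*where the numbers $\gamma_{2j,n}$ do not depend on the block.*

The proof is in appendix F. By Proposition 3.2, the initial terms of (4.3), those with $H_{2j-1}(\alpha)>0$, cannot together favor an uncut block. The first term with the opposite sign has $j=r$.

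### 4.3. Exact order of the bias.

**Theorem 4.3.** *Let $\alpha>0$ and let $r$ be given by (2.2). There are $c,C>0$ and $n_0$, depending only on $\alpha$, such that for all $n\ge n_0$ and $0\le q\le n$,*

$$c\Big(\frac1{n^r}+\frac qn\Big)\le\beta_n(\alpha,q)\le C\Big(\frac1{n^r}+\frac qn\Big).\tag{4.4}$$

*Moreover, there is a centered continuous noise distribution with exponential tails, depending only on $r$, with the following property. The signal equal to 1 on the last pair and to 0 elsewhere, with independent additive noise of this distribution, has $\mathcal E\ge cn^{-r}$.*

The proof is in appendix G. For $q=0$, restricting to step signals and additive noise therefore does not improve the order of the bias.

### 4.4. Extension to several directions.

The complete detector of [19] runs four tests, on horizontal, vertical and diagonal neighbors, and its overall level is calibrated empirically. We obtain a first-order result for it.

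**Proposition 4.4.** *Fix $d$. Consider independent pixels with continuous distributions, and $d$ scans, each made of between $n/2$ and $n$ disjoint pairs of these pixels. Assume that no unordered pair belongs to two scans, and that each scan has $o(n)$ cut pairs. Then the $d$ z-scores satisfy*

$$\limsup_{n\to\infty}\mathbb P\Big(\max_{a\le d}|z^{(a)}|\le\alpha\Big)\le(2\Phi(\alpha)-1)^d.$$

*For identically distributed pixels, the probability converges to the right-hand side.*

The proof is in appendix H.

## 5. Practical settings.

The first transitions occur at $\alpha_2=\sqrt3$, $\alpha_3=(5+\sqrt{10})^{1/2}$ and $\alpha_4\approx3.750$. Table 1 gives the corresponding false alarm rates.

**Table 1.** *Order of the bias of one test over uncut blocks (endpoints are rounded).*

| Threshold $\alpha$ | False alarm rate $P_{\rm FA}$ | Order of $\beta_n(\alpha,0)$ |
|---|---|---|
| below 1.732 | above 8.33% | $n^{-2}$ |
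| 1.732 to 2.857 | 8.33% to 0.43% | $n^{-3}$ |
| 2.857 to 3.750 | 0.43% to 0.018% | $n^{-4}$ |

The experiments of [19] keep 60% of the homogeneous blocks after four tests. By Proposition 4.4, this corresponds asymptotically to $2\Phi(\alpha)-1=0.6^{1/4}$, that is $\alpha\approx1.56$. Each of the four tests then falls in the first row.

## 6. Discussion and conclusion.

For independent pixels with continuous distributions, Kendall's detector can prefer a structured block to pure noise at every threshold. On uncut blocks, this preference has order at most $n^{-r(\alpha)}$, whatever the signal and the noise. Each cut pair can add an amount of order $1/n$, and both orders are sharp.

The constants are not explicit, so the results give no numerical guarantee for $16\times16$ blocks. The number $q$ also counts slightly and strongly cut pairs alike, so (4.4) is not informative for a smooth ramp along the scan direction. Finally, for several directions we have only proved a first-order statement. The exact order of the bias remains open in that case.

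## Appendix A. Proof of Propositions 3.1 and 3.2.

*Proof.* In an uncut block, the rankings of $X$ and $Y$ are independent with a common distribution $p$. Let $p_0$ be the uniform distribution on rankings. For a function $Q$, view $Q(z(x,y))$ as a symmetric matrix $M$ indexed by rankings. Its row sums are equal, by invariance under relabeling of the indices. Hence $(p-p_0)^\top Mp_0=0$, and

$$\mathbb EQ(z)-\mathbb E_0Q(z)=(p-p_0)^\top M(p-p_0).\tag{A.1}$$

Expanding $S^j$ in this identity gives (3.3).

For Proposition 3.2, we combine the splitting of the Kendall kernel into two parts [15] with the positivity of Gegenbauer polynomials, used as for spherical codes [6]. Let $\rho_i(x)=\sum_j\operatorname{sign}(x_i-x_j)$. Then $\|\rho(x)\|^2=n(n^2-1)/3$ for every ranking. The orthogonal projection of $(s_e(x))_e$ on the arrays of the form $(b_i-b_j)_{i<j}$ is obtained for $b=\rho(x)/n$. Therefore $z=z_1+z_2$, where $z_2$ is a positive semidefinite (psd) kernel and

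$$z_1=\frac{\langle\rho(x),\rho(y)\rangle}{n\sigma}=\lambda_n\frac{\langle\rho(x),\rho(y)\rangle}{\|\rho(x)\|\|\rho(y)\|},\qquad\lambda_n=\frac{n^2-1}{3\sigma}\sim\sqrt n.$$

The Gegenbauer polynomials of the unit sphere of $\mathbb R^n$, applied to the scalar product, are psd kernels [16]. After rescaling, $g_{j,n}(z_1)$ is psd, where $g_{0,n}=1$, $g_{1,n}(x)=x$ and

$$g_{j+1,n}(x)=xg_{j,n}(x)-\frac{\lambda_n^2\,j(j+n-3)}{(2j+n-2)(2j+n-4)}\,g_{j-1,n}(x).$$

The last fraction tends to $j$, so $g_{j,n}\to H_j$.

Fix $t<1$ and define $H^t_j$ by $e^{\lambda x-t\lambda^2/2}=\sum_jH_j^t(x)\lambda^j/j!$. Factoring out $e^{(1-t)\lambda^2/2}$ shows that $H^t_j$ is a combination of $H_j,H_{j-2},\dots$ with strictly positive coefficients. For large $n$, the same is then true with $g_{j,n},g_{j-2,n},\dots$. So $H^t_l(z_1)$ is psd for all $l\le2k$. By the Schur product theorem,

$$H_j^t(z)=\sum_{l=0}^j\binom jlH_l^t(z_1)\,z_2^{\,j-l}$$

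is psd for $j\le2k$.

Choose $t$ so close to 1 that the limit of $Q_n$ has positive coordinates on $H^t_2,\dots,H^t_{2k}$. For large $n$, so has $Q_n$. Then $Q_n(z)$ is a constant plus a psd kernel, and (A.1) is non-negative. ∎

## Appendix B. Proof of Proposition 3.3.

**Preliminary result.** The *companion* of a block is the uncut block obtained by replacing each $G_i$ with $F_i$. It has the same $R$, and we mark its other quantities with a star.

The $j$-th cumulant of $S$ is the sum of the joint cumulants of $(T_{e_1},\dots,T_{e_j})$. Each of these is bounded. It vanishes unless $e_1,\dots,e_j$ form a connected multigraph, which then has at most $j+1$ vertices. Only $O(qn^j)$ such tuples involve a cut pair, so

$$|\kappa_j-\kappa_j^*|\le Cq\,n^{-j/2}.\tag{B.1}$$

*Proof of the proposition.* Define $c'_{ijk}$ from the $G_i$ as in (3.4). Disjoint sets $e,f$ give independent terms, hence

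$$\operatorname{Var}S=\binom n2+\sum_{\text{distinct}}c_{ijk}c'_{ijk}-\sum_{e\cap f\ne\emptyset}\mathbb ET_e\,\mathbb ET_f.$$

By (3.5), both $c_{ijk}$ and $c'_{ijk}$ average to $1/3$ over distinct triples. Since $\sigma^2=\binom n2+n(n-1)(n-2)/9$, we get

$$v=1+\frac1{\sigma^2}\sum_{\text{distinct}}\Big(c_{ijk}-\frac13\Big)\Big(c'_{ijk}-\frac13\Big)-\frac1{\sigma^2}\sum_{e\cap f\ne\emptyset}\mathbb ET_e\,\mathbb ET_f.\tag{B.2}$$

In an uncut block, $c'=c$ and $\mathbb ET_e=(\mathbb Es_e(X))^2\in[0,1]$. The last sum then lies between 0 and $\min((\mathbb ES)^2,2n\,\mathbb ES)$, which proves (3.6).

In general, (B.1) gives $\mu^*\le|\mu|+Cq/\sqrt n$ and $|v-v^*|\le Cq/n$. Applying (3.6) to the companion yields (3.7). ∎

## Appendix C. Proof of Proposition 3.4.

By (B.1), we may assume that the block is uncut. Apply $\bar F$ to all pixels. The new distributions average to the uniform one on $[0,1]$, so they have densities. The rankings are almost surely unchanged, and so are the distances $\|F_i-\bar F\|_\infty$. We may thus assume $\bar F(u)=u$.

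Let $\Delta_i=F_i-\bar F$, which vanishes outside $(0,1)$. We write $\operatorname{Av}$ for the average over independent uniform indices $I,J,K,I_1,I_2,\dots$ in $\{1,\dots,n\}$. Note that $\operatorname{Av}\Delta_J=0$. Set

$$\varepsilon^2=\operatorname{Av}\Big(c_{IJK}-\frac13\Big)^2,\qquad\Gamma(u,w)=\operatorname{Av}\Delta_J(u)\Delta_J(w),\qquad\nu=\operatorname{Av}F_I\otimes F_I.$$

**Proposition C.1.** *We have $\iint|\Gamma|\,\mathrm d\nu\le\varepsilon/4$ and $\iint|\Gamma|\,\mathrm du\,\mathrm dw\le\varepsilon/4$.*

*Proof.* For fixed $i$, centering $c_{iJK}-1/3$ in both $J$ and $K$ is an orthogonal projection. Its result is $4\int\Delta_J\Delta_K\,\mathrm dF_i$. Hence

$$\frac{\varepsilon^2}{16}\ge\operatorname{Av}\Big(\int\Delta_J\Delta_K\,\mathrm dF_I\Big)^2\ge\operatorname{Av}\Big(\int\Delta_J\Delta_K\,\mathrm du\Big)^2,$$

where the second step is Jensen's inequality in $I$. The two averages equal $\iint\Gamma^2\,\mathrm d\nu$ and $\iint\Gamma^2\,\mathrm du\,\mathrm dw$. They are the dependence measures of Hoeffding [10] and of Blum, Kiefer and Rosenblatt [4] for $\nu$. The Cauchy–Schwarz inequality concludes. ∎

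**Proposition C.2.** *We have $\operatorname{Av}\int\Delta_J^4\,\mathrm du\le16\varepsilon$ and $\operatorname{Av}\|\Delta_J\|_\infty^5\le512\varepsilon$.*

*Proof.* Let $|\Delta_j(u)|=a$. Since $F_j$ is non-decreasing, $\Delta_j$ keeps its sign and satisfies $|\Delta_j|\ge a/2$ on an interval of length $a/2$ with endpoint $u$. This interval is on the right of $u$ if $\Delta_j(u)>0$, and on the left otherwise. It follows that

$$\int\Delta_j^4\,\mathrm du\ge\frac{\|\Delta_j\|_\infty^5}{32}\qquad\text{and}\qquad\frac{\Delta_j(u)^4}{32}\le\int_{-1}^1\Big(\int_u^{u+h}\Delta_j\Big)^2\frac{\mathrm dh}{|h|}.$$

For fixed $h$, Fubini's theorem gives

$$\int\operatorname{Av}\Big(\int_u^{u+h}\Delta_J\Big)^2\mathrm du\le|h|\iint|\Gamma|\,\mathrm du\,\mathrm dw\le\frac{|h|\varepsilon}4.$$

Both claims follow. ∎

**Proposition C.3.** *We have $\varepsilon\le\sqrt R+C/n$.*

*Proof.* Distinct triples contribute $\sigma^2R/n^3\le R$ to $\varepsilon^2$. By (3.5), $c_{jjk}-\frac13=c_{jkj}-\frac13=-\frac12(c_{kjj}-\frac13)$. The other triples therefore contribute at most $\frac3{2n}\operatorname{Av}(c_{IJJ}-\frac13)^2$. Expanding $2F_j-1=(2u-1)+2\Delta_j$ gives

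$$c_{ijj}=2\operatorname{Av}c_{ijK}-\operatorname{Av}c_{iJK}+4\int\Delta_j^2\,\mathrm dF_i.$$

By Jensen's inequality and Proposition C.2, the root mean square of $c_{IJJ}-\frac13$ is at most $3\varepsilon+16\sqrt\varepsilon$. As $\varepsilon\le4/3$, we obtain $\varepsilon^2\le R+C\varepsilon/n$, which implies the claim. ∎

**Proposition C.4.** *Let $h(x_1,\dots,x_k)$ be a function of the ranking with $|h|\le1$. Let $m(i_1,\dots,i_k)=\int h\,\mathrm dF_{i_1}\cdots\mathrm dF_{i_k}$, and let $m_0$ be the corresponding value for uniform variables. Then $m=m(I_1,\dots,I_k)$ satisfies $\operatorname{Av}m=m_0$ and $\operatorname{Av}(m-m_0)^2\le k^3\varepsilon$.*

*Proof.* The first claim follows from multilinearity. For the second, fix all indices but $I_a$, and let $g(u)$ be the integral of $h$ over the other variables when $x_a=u$. Moving $x_a$ changes $h$ only if $x_a$ crosses another variable, so $|\mathrm dg|\le2\sum_{b\ne a}\mathrm dF_{I_b}$. Centering $m$ in $I_a$ gives $\int g\,\mathrm d\Delta_{I_a}=-\int\Delta_{I_a}\,\mathrm dg$. The variance of $m$ in $I_a$ is thus

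$$\iint\Gamma\,\mathrm dg\,\mathrm dg\le4\sum_{b,b'\ne a}\iint|\Gamma|\,\mathrm dF_{I_b}\,\mathrm dF_{I_{b'}}.$$

The measure $F_{I_b}\otimes F_{I_{b'}}$ averages to $\nu$ if $b=b'$, and to Lebesgue measure otherwise. By Proposition C.1, the right-hand side averages to at most $k^2\varepsilon$. The Efron–Stein inequality [5] bounds the variance of $m$ by the sum of these $k$ averages. ∎

*Proof of Proposition 3.4.* Propositions C.2 and C.3 give (3.8).

For (3.9), group the connected tuples $(e_1,\dots,e_j)$ of appendix B by their shape. There are boundedly many shapes, each with $k\le j+1$ vertices. Up to a constant factor, a shape contributes the sum of a joint cumulant $\Psi(i_1,\dots,i_k)$ over distinct indices.

In an uncut block, each joint moment of the $T_e$ is the square of a quantity $m$ of the type in Proposition C.4. So $\Psi$ is a fixed polynomial in boundedly many such quantities, all in $[-1,1]$. We use this polynomial to define $\Psi$ for repeated indices too. Expand it around the values $m_0$, where it takes its homogeneous value $\Psi_0$. By Proposition C.4, the linear terms average to zero and the remainder averages to $O(\varepsilon)$. Removing the $O(n^{k-1})$ tuples with repeated indices, we get

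$$\Big|\sum_{\text{distinct}}(\Psi-\Psi_0)\Big|\le Cn^k(\varepsilon+1/n).$$

We sum over the shapes, divide by $\sigma^j$ and apply Proposition C.3. ∎

## Appendix D. Proof of Proposition 3.5.

*Proof.* Call an index *good* if it is not cut and $\|F_i-\bar F\|_\infty\le n^{-1/50}$. By (3.8) and Markov's inequality, only $O(n^{39/40})$ indices are not good. As in appendix C, transform the $X_i$ so that $\bar F(u)=u$.

**Conditioning.** Let $L=\lceil\log^2n\rceil$ and $m=n/L$. Divide $[0,1]$ into $L$ equal intervals, and condition on the interval that contains each $X_i$. This divides the indices into $L$ groups, each of expected size $m$. By Hoeffding's inequality, all sizes lie in $[m/2,2m]$, except with probability at most $2L\exp(-n/(2L^2))$. We fix such an outcome and work conditionally on it.

The pixels are still independent, and each group has $o(m)$ indices that are not good. For good $i$, the conditional cdf $\tilde F_i$ of $X_i$ is within $O(Ln^{-1/50})=o(1)$ of the uniform cdf of its interval. The good cdfs $G_i$ are within $o(1)$ of each other.

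A term $T_e$ joining two groups depends only on $Y$. If $S_\ell$ is the sum of the terms inside group $\ell$, then

$$|\mathbb Ee^{\mathrm i\theta S}|\le\prod_{\ell=1}^Lb_\ell,\qquad b_\ell=\mathbb E\,\big|\mathbb E[e^{\mathrm i\theta S_\ell}\mid Y]\big|.$$

Since $\sigma m^{-3/2}\le L^{3/2}\le\log^4n$, it suffices to prove that $b_\ell\le1-c$ for $m^{-3/2}\le\theta\le\pi/2$.

We use $\cos x\le1-x^2/2+x^4/24$ in the following form. Given $C_0$, there is $\eta\in(0,1/5)$ such that

$$\mathbb EW^2\ge\frac{w^2}{25},\quad\mathbb EW^4\le C_0w^4,\quad\theta w\le\eta\quad\Longrightarrow\quad\mathbb E\cos\theta W\le1-\frac{\theta^2w^2}{100}.\tag{D.1}$$

Below, $C_0$ is an absolute constant.

**Low frequencies: $m^{-3/2}\le\theta\le\eta/m$.** Choose in the group a set $A$ of $a=\lfloor\eta^2/(\theta m)^2\rfloor$ good indices. This is possible because $1\le a\le\eta^2m$. Let $W$ be the change in $S_\ell$ when the $X_i$, $i\in A$, are replaced with independent copies. Jensen's inequality gives $b_\ell^2\le\mathbb E\cos\theta W$.

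Put $w^2=am^2$. Given $Y$ and the $X_i$ with $i\notin A$, the variable $W$ is centered. Each of its $2a$ arguments changes it by at most $4m$. The bounded differences inequality [5] thus gives $\mathbb EW^4\le C_0w^4$.

For the second moment, let $Z=\sum_{i\in A}Z_i$, where $Z_i=(2\tilde F_i(X_i)-1)(2G_i(Y_i)-1)$. Then $\mathbb EZ^2=a/9$, and $Z$ is centered under the same conditioning. We have $\mathbb E[T_eZ_i]=0$ if $i\notin e$. If $e=\{i,j\}$ with $j$ good and in the group, then

$$\mathbb E[T_eZ_i]=\int(2\tilde F_i-1)(2\tilde F_j-1)\,\mathrm d\tilde F_i\int(2G_i-1)(2G_j-1)\,\mathrm dG_i=\frac19+o(1).$$

Hence $\mathbb E[S_\ell Z]\ge am/20$. Since $\mathbb EW^2$ is twice the mean conditional variance of $S_\ell$, the Cauchy–Schwarz inequality gives

$$\mathbb EW^2\ge2(\mathbb E[S_\ell Z])^2/\mathbb EZ^2\ge w^2/25.$$

As $\eta^2/2\le\theta^2w^2\le\eta^2$, (D.1) yields $b_\ell\le1-c$.

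**High frequencies: $\eta/m\le\theta\le\pi/2$.** We use a symmetrization in the spirit of [9]. Choose in the group two disjoint sets $A,A'$ of $a=\max(1,\lfloor\eta^2/\theta\rfloor)\le\eta m$ good indices each. Apply the Cauchy–Schwarz inequality twice, duplicating first the $X_i$ with $i\in A$ and then those with $i\in A'$. All terms that do not join $A$ to $A'$ cancel. We obtain $b_\ell^4\le\mathbb E\cos\theta W$, where

$$W=\sum_{i\in A,\,j\in A'}\operatorname{sign}(Y_i-Y_j)\,W_{ij},$$

$$W_{ij}=\operatorname{sign}(X_i-X_j)-\operatorname{sign}(X_i'-X_j)-\operatorname{sign}(X_i-X_j')+\operatorname{sign}(X_i'-X_j'),$$

and primes denote independent copies. We have $W_{ij}=\pm2$ if $\{X_i,X_i'\}$ and $\{X_j,X_j'\}$ interlace, which has probability $1/3+o(1)$. Otherwise $W_{ij}=0$.

Exchanging a variable with its copy changes the sign of one row or one column of $(W_{ij})$. We may therefore multiply the rows and columns by independent random signs without changing the distribution of $W$. This gives $\mathbb EW^2=\sum\mathbb EW_{ij}^2\ge a^2$. Two applications of Khintchine's inequality give $\mathbb EW^4\le9(4a^2)^2$.

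If $\theta\le\eta^2$, then $\eta^2/2\le\theta a\le\eta^2$, and (D.1) applies with $w=a$. If $\theta>\eta^2$, then $a=1$ and

$$\mathbb E\cos\theta W=1-\big(\tfrac13+o(1)\big)(1-\cos2\theta)\le1-c.$$

In both cases $b_\ell\le1-c$. ∎

## Appendix E. Proof of Theorem 4.1.

*Proof.* By (3.1), $v\le C$. If $|\mu|$ exceeds a large constant $M$, Chebyshev's inequality gives $\mathcal E\le-c$. If $q/n$ exceeds a small constant, (4.1) holds by taking $C$ large.

In the remaining case, (3.7) gives $v=1+R+O(n^{-1/2}+q/n)\ge1/2$. By (3.2),

$$\mathcal E=p(\mu,R)-p(0,0)+O(n^{-1/2}+q/n),\qquad p(\mu,R)=\Phi\Big(\frac{\alpha-\mu}{\sqrt{1+R}}\Big)-\Phi\Big(\frac{-\alpha-\mu}{\sqrt{1+R}}\Big).$$

The function $p$ is even in $\mu$. For $0\le\mu\le M$ and $0\le R\le C$, differentiation gives $\partial_\mu p\le-c\mu$ and $\partial_Rp(0,R)\le-c$. This proves (4.1). The second statement follows from (3.8), Jensen's inequality and $R\le C$. ∎

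## Appendix F. Proof of Proposition 4.2.

*Proof.* We have $n^{-1/2}\le y\le Cn^{-1/8}$. For every fixed $l$, $|\delta_l|\le Cy^l$. This is clear for $l=1$, and follows from (3.7) for $l=2$. For $l\ge3$ it follows from (3.9), because $n^{1-l/2}\sqrt R=n^{-(l-3)/2}(R/n)^{1/2}\le y^l$. Since

$$\sum_ja_j\lambda^j=\exp\Big(\sum_l\delta_l\lambda^l/l!\Big),$$

we get $a_j=O(y^j)$.

Let $\lambda=\mathrm i\xi$ with $|\xi|\le\log^4n$. By (3.1), the terms with $l\ge2k+4$ in the exponent sum to $O(n^{-k-1}|\xi|^{2k+4})$. The other terms form a polynomial in $y\xi=o(1)$ with bounded coefficients. With $\chi_0$ the characteristic function under $\mathbb P_0$, Taylor's formula gives

$$\chi(\xi)-\chi_0(\xi)=\chi_0(\xi)\Big(\sum_{j=1}^{2k+1}a_j(\mathrm i\xi)^j+O\big(y^{2k+2}(1+|\xi|)^{2k+4}\big)\Big).\tag{F.1}$$

The function $\chi_0$ is even, and by (3.1) it equals $e^{-\xi^2/2}(1+O(\xi^4/n))$ in this range.

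The variable $S$ takes its values in the symmetric lattice $\Lambda=\binom n2+2\mathbb Z$. Fourier inversion gives

$$\mathcal E=\int_{-\pi\sigma/2}^{\pi\sigma/2}(\chi-\chi_0)(\xi)\,K_n(\xi)\,\mathrm d\xi,\qquad K_n(\xi)=\frac1{\pi\sigma}\sum_{s\in\Lambda,\ |s|\le\alpha\sigma}\cos\frac{\xi s}\sigma.$$

The function $K_n$ is even and bounded. As a Riemann sum, it equals $\frac1{2\pi}\int_{-\alpha}^\alpha\cos(\xi x)\,\mathrm dx+O((1+|\xi|)/\sigma)$.

By Proposition 3.5, applied to $\chi$ and $\chi_0$, the range $|\xi|>\log^4n$ contributes less than any power of $1/n$. On the remaining range we insert (F.1), and obtain $\mathcal E=\sum_{j=1}^{2k+1}\gamma_{j,n}a_j+O(y^{2k+2})$ with

$$\gamma_{j,n}=\int_{|\xi|\le\log^4n}(\mathrm i\xi)^j\chi_0(\xi)K_n(\xi)\,\mathrm d\xi.$$

For odd $j$ this integral is exactly zero. For even $j$ it equals $\int_{-\alpha}^\alpha H_j\varphi\,\mathrm dx+O(1/n)$, and $\int_{-\alpha}^\alpha H_j\varphi\,\mathrm dx=-2\varphi(\alpha)H_{j-1}(\alpha)$. ∎

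## Appendix G. Proof of Theorem 4.3.

*Proof.* The upper bound in (4.4) increases with $q$, so we prove it for a block with exactly $q$ cut pairs. If $q>n^{3/4}$ or $\mu^2+R>n^{-1/4}$, Theorem 4.1 gives $\mathcal E\le Cq/n$. We may thus assume that the block is nearly homogeneous.

**Upper bound for $q\ge1$.** By (3.7),

$$2a_2=\mu^2+v-1\ge\tfrac12(\mu^2+R)-Cq/n.$$

Since $(R/n)^{2/3}\le R/\sqrt n+1/n$, we also have $y^4=o(\mu^2+R)+O(q/n)$. We apply (4.3) with $k=1$. As $\gamma_{2,n}\to-2\alpha\varphi(\alpha)<0$, it gives $\mathcal E\le Cq/n$.

**Upper bound for $q=0$.** Let $D=\mathbb Ez^2-1=\mu^2+R-\omega$. By (3.6), $R\le D\le n^{-1/4}$ and $\mu^2\le2D+C/n$. Therefore

$$y\le C\big(\sqrt D+(D/n)^{1/6}+n^{-1/2}\big).\tag{G.1}$$

Let $k$ be the largest integer with $\alpha_k<\alpha$. Then $k=r-1$, unless $\alpha=\alpha_{r-1}$. In that case $k=r-2\ge1$, and $\gamma_{2r-2,n}a_{2r-2}=O(y^{2r-2}/n)=O(y^{2r})$. In both cases, (4.3) with $r-1$ terms gives

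$$\mathcal E=\sum_{j=1}^k\gamma_{2j,n}a_{2j}+O(y^{2r}).$$

Set $c_0=\alpha\varphi(\alpha)/2$ and

$$Q_n(x)=-\sum_{j=1}^k\gamma_{2j,n}A_{2j,n}(x)-c_0x^2.$$

The limit of $Q_n$ has coefficient $c_0$ on $H_2$, and coefficient $2\varphi(\alpha)H_{2j-1}(\alpha)/(2j)!>0$ on $H_{2j}$ for $2\le j\le k$. Proposition 3.2 yields $\sum_{j\le k}\gamma_{2j,n}a_{2j}\le-c_0D$, hence

$$\mathcal E\le-c_0D+Cy^{2r}.\tag{G.2}$$

If $D>Mn^{-2}$ with $M\ge1$, then (G.1) gives $y^{2r}\le y^4\le CD(D+M^{-1/3})$. For a large fixed $M$ and large $n$, (G.2) is then negative. If $D\le Mn^{-2}$, then $y=O(n^{-1/2})$, and (G.2) gives $\mathcal E\le Cn^{-r}$.

**Lower bound for $q=0$.** Let $P_j$ be the Legendre polynomials. Choose $b>0$ so small that the density

$$f(u)=u+\tfrac12+bP_{2r}(2u-1),\qquad0\le u\le1,$$

is positive and strictly increasing. Give the density $f$ to $X_n$ and $Y_n$, and let all other pixels be uniform on $[0,1]$.

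Replacing the vector $X$ with $1-X$ does not change $|S|$, and the same holds for $Y$. Perform these two replacements independently, each with probability $1/2$. This shows that $\mathcal E$ is unchanged if $f$ is replaced with $1+bP_{2r}(2u-1)$. We compute $\mathcal E$ for this second block.

Given $X_n=u$, the expectation of a product of $j$ factors $s_e(X)$ is a polynomial in $u$ of degree at most $j$. Indeed, only the connected component of the index $n$ depends on $u$. It contains $l\le j$ other indices, and each ordering of its variables has a probability of the form $u^a(1-u)^{l-a}/(a!\,(l-a)!)$.

By orthogonality of $P_{2r}$ and (3.3), the moments of $z$ of order less than $2r$ are those of a homogeneous block. So $a_1=\dots=a_{2r-1}=0$. Also $\mu=R=0$ by (3.6), and $y=n^{-1/2}$.

For the moment of order $2r$, keep in (3.3) only the tuples $e_l=\{i_l,n\}$ with distinct $i_l$. This gives

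$$(2r)!\,a_{2r}=\mathbb Ez^{2r}-\mathbb E_0z^{2r}\ge\frac{(n-2r)^{2r}}{\sigma^{2r}}\Big(b\int_0^1(2u-1)^{2r}P_{2r}(2u-1)\,\mathrm du\Big)^2\ge cn^{-r}.$$

By (4.3), $\mathcal E=\gamma_{2r,n}a_{2r}+O(n^{-r-1})$. Since $H_{2r-1}(\alpha)<0$, we conclude that $\mathcal E\ge cn^{-r}$.

**Realization with additive noise.** The cdf $F$ of $f$ is an increasing homeomorphism of $[0,1]$. It satisfies $F(u)<u$ on $(0,1)$ and $F'(0)<1<F'(1)$. Let $N$ be affine on $[-1,0]$, with $N(-1)=F(1/2)$ and $N(0)=1/2$. Extend it to $\mathbb R$ by the rule $N(x-1)=F(N(x))$.

The iterates of $1/2$ under $F$ and $F^{-1}$ converge geometrically to 0 and 1 respectively. So $N$ is a continuous, strictly increasing cdf with exponential tails. If $\zeta$ has cdf $N$, then $N(\zeta)$ is uniform and $N(1+\zeta)$ has cdf $F$. The step signal of the theorem with noise $\zeta-\mathbb E\zeta$ therefore has the same distribution of rankings as the block built from $f$.

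**Lower bound for $q\ge1$.** Let $p=\min(q,\lceil\eta n\rceil)$ for a small constant $\eta>0$. For $i\le p$, give $X_i$ the density $1+P_2(2u-1)$ and $Y_i$ the density $1-P_2(2u-1)$. The other pixels are uniform. All distributions are symmetric about $1/2$, so $\mathbb ET_e=0$ for all $e$, and $\mu=0$.

We evaluate (B.2). Triples with no index $\le p$ contribute zero. For a triple with exactly one such index, linearity gives $c'_{ijk}-\frac13=-(c_{ijk}-\frac13)$, so its contribution is non-positive. If that index is $i$, then

$$c_{ijk}-\tfrac13=\int_0^1(2u-1)^2P_2(2u-1)\,\mathrm du=\tfrac2{15}.$$

At most $3p^2n$ triples remain. For small $\eta$ we obtain

$$cp/n\le1-v\le Cp/n\le1/2,\qquad R\le Cp/n.$$

If $p\ge n^{2/3}$, (3.2) gives $\mathcal E\ge cp/n$. If $p<n^{2/3}$, the block is nearly homogeneous and

$$y^4=O\big((p/n)^2+(p/n^2)^{2/3}\big)=o(p/n).$$

Then (4.3) gives $\mathcal E=\gamma_{2,n}(v-1)/2+o(p/n)\ge cp/n$. Since $p\ge\eta q$ and $q/n\ge n^{-r}$, the proof is complete. ∎

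## Appendix H. Proof of Proposition 4.4.

*Proof.* We argue along subsequences. The variances of the z-scores are bounded, so if one mean tends to infinity in absolute value, the probability tends to zero. We may thus assume that all means and variances converge. By (3.7), the limiting variances are at least 1.

Consider a term $T_e$ of one scan and a term $T'_f$ of another. Each involves four pixels. Two shared pixels cannot form a pair in both scans, so they determine one of the two terms. Hence only $O(n^2)$ couples $(e,f)$ share two pixels or more.

If exactly one pixel is shared, write $T_e=UV$ and $T'_f=U'V'$, where $U$ and $U'$ are the signs that involve this pixel. Then $V$, $V'$ and $(U,U')$ are independent, so

$$|\operatorname{Cov}(T_e,T'_f)|\le|\mathbb EV\,\mathbb EV'|\le(\mathbb EV)^2+(\mathbb EV')^2.$$

In each scan, (B.1) gives

$$\sum_e(\mathbb Es_e(X))^2=\sigma\mu^*\le\sigma(|\mu|+Cq/\sqrt n)=o(n^2),$$

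and the same holds for $Y$. Each term meets $O(n)$ terms of the other scan. The covariance of the two sums is therefore $o(n^3)$, and the z-scores are asymptotically uncorrelated.

A fixed linear combination of the z-scores is a sum of $O(n^2)$ terms of size $O(n^{-3/2})$, with a dependency graph of degree $O(n)$. By the bound of [7] recalled in Section 3, its cumulants of order at least 3 tend to zero. The z-scores thus converge jointly to independent normal variables with variances at least 1. Each of these lies in $[-\alpha,\alpha]$ with probability at most $2\Phi(\alpha)-1$. For identically distributed pixels, they are all standard normal. ∎
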